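\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\oB}{\overline{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Borwein--Preiss principle for Lipschitz variable domination structures holds exactly in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
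\begin{abstract}
We study vector optimization problems on a Hilbert space $X$ in which the objective mapping and the domination cones are Lipschitz functions of the decision. No convexity of the problem and no transitivity of the domination relation are assumed. We determine how smooth a perturbation can be if it is to produce an exact nondominated solution near an approximate one. If $\dim X<\infty$, the perturbation can be taken real-analytic and convex, with small gradient. For polyhedral cones a single paraboloid suffices, and its opening is controlled by the dimension, the number of inequalities and the Lipschitz constants. If $\dim X=\infty$, the gradient of the perturbation can be given the modulus of continuity $t\log(1/t)$, and this is optimal: we construct a problem with approximate solutions of every accuracy for which no $C^{1,1}$ perturbation has even a local nondominated solution. The finite dimensional results rest on a new existence theorem for nonconvex equilibrium problems, proved by a measure estimate.
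\end{abstract}

\noindent\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 49J52, 90C29, 47H05

\section{Introduction}

In an optimization problem with a variable domination structure (vds), as introduced by Yu \cite{Yu}, each decision $x$ carries its own cone $K(x)$, and $x$ dominates $z$ when $f(z)\in f(x)+K(x)$. This relation need not be transitive and may have cycles. Variational principles, whose proofs descend along an order, are therefore delicate in this setting. Versions of Ekeland's principle \cite{Ek} are given in \cite{BEST}, \cite{BMST}; to conclude in terms of the domination relation they typically require inclusions between the cones (see the overview in \cite[Section 3]{BMST}). Durea, G\"unther, Strugariu and Tammer \cite[Theorem 3.1]{DGST} avoid such conditions and obtain a minimizer of a perturbed \emph{scalarized} problem. They ask for a principle that gives a nondominated solution of a perturbed vector problem.

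For Lipschitz data and Ekeland's nonsmooth perturbation this takes only a few more lines (Lemma \ref{l-evp}). The aim of this paper is to answer the question for \emph{smooth} perturbations, which are the ones needed for proximal and second-order analysis. For a scalar function on a Hilbert space, Borwein and Preiss \cite{BP} showed that a paraboloid suffices; see also \cite{DGZ}, and \cite{CLSW} for the resulting proximal calculus. Smooth principles for a fixed ordering cone are proved in \cite{BZ}, \cite{KPS}. Principles for bifunctions usually assume the triangle inequality \cite{OT} or cyclic antimonotonicity \cite{BG}, and both exclude strict cycles. We are not aware of an earlier smooth principle for nondominated solutions of a nontransitive vds.

The difficulty is already present when $K(x)$ is the half-space defined by a vector of weights $a(x)$. A quadratic principle then has to produce a point $z$ at which $\la a(z),f(\cdot)\ra$ can be touched from below by a paraboloid. For each fixed weight such points are dense, but they may form a null set which changes with the weight. One needs a fixed point of a best-response mapping which has neither continuity nor convex values.

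The paper has two main parts. In the first, we prove that in $\R^n$ the fixed point exists. If best responses fail to converge for some linear tilt of the problem, then they jump. We show that these jumps fit into the graph of one monotone mapping, whose divergence bounds the measure of the bad tilts (Theorem \ref{t-core}). For cones defined by $m$ inequalities, it follows that within distance $r$ of a $(\delta,k)$-nondominated solution there is an exact nondominated solution of
\[
f+\Lambda\|\cdot-c\|^2k,\qquad \Lambda=\max\{64\,\delta/r^2,\ C(n,m)LM\},
\]
where $L$ and $M$ are the Lipschitz constants of the cones and of $f$ (Theorem \ref{t-BP}). For general Lipschitz vds we get a real-analytic perturbation, together with a proximal necessary condition whose multiplier belongs to the dual cone at the solution itself (Theorem \ref{t-analytic}).

In the second part we show that, unlike their scalar counterparts, these results are false in every infinite dimensional Hilbert space, even for pointed cones. The loss is exactly one logarithm (Theorems \ref{t-log} and \ref{t-counter}). The same construction shows that $C(n,1)$ must grow at least like $\log n$.

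Section \ref{s-prel} fixes the class of problems and the solution concepts. Sections \ref{s-fin} and \ref{s-inf} contain the two parts just described, and Section \ref{s-concl} lists what remains open.
\medskip

Throughout, $X$ is a real Hilbert space, $Y$ is a real normed space with dual $Y^*$, and $\R^n$ carries the Euclidean norm. Open and closed balls are written $B(x,r)$ and $\oB(x,r)$, and $K^+$ is the positive dual cone of $K$. The letter $C$ without arguments denotes absolute constants, which may change from line to line.

\section{Approximate solutions in optimization with Lipschitz vds}\label{s-prel}

Fix a nonempty closed set $\Omega\subseteq X$ and $k\in Y\setminus\{0\}$.

\begin{df}[Lipschitz problem]\label{d-lip}
A pair $f:\Omega\to Y$, $K:\Omega\rightrightarrows Y$ is a Lipschitz problem with constants $L,M$ if the following hold:

(a) \textsc{(Objective Condition)} $f=f_0+hk$, where $f_0:\Omega\to Y$ is $M$-Lipschitz and $h:\Omega\to\R$ is lower semicontinuous;

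(b) \textsc{(Domination Condition)} there is a nonempty family of $L$-Lipschitz mappings $a_i:\Omega\to Y^*$, $i\in I$, such that, for every $x\in\Omega$, one has $\la a_i(x),k\ra=1$ for all $i$, $\sup_i\|a_i(x)\|<\infty$, and
\[
K(x)=\{y\in Y\mid \la a_i(x),y\ra\ge0\text{ for all }i\in I\}.
\]
\end{df}

The cones $K(x)$ are closed, convex and proper, and contain $k$ in their interior. They need not be pointed. Scalar minimization of a lower semicontinuous function is the case $Y=\R$, $f_0=0$. If $\dim Y<\infty$, condition (b) holds, for some $L$, whenever the dual bases $\{y^*\in K(x)^+\mid\la y^*,k\ra=1\}$ of cones with $k\in\operatorname{int}K(x)$ are Lipschitz in the Hausdorff distance; see \cite[Chapter 9]{AF}.

\begin{df}[nondominated solutions]
Let $\delta\ge0$. A point $z\in\Omega$ is called

(i) $(\delta,k)$-nondominated for $f$ if $f(z)-\delta k\notin f(x)+(K(x)\setminus\{0\})$ for all $x\in\Omega$;

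(ii) weakly $(\delta,k)$-nondominated for $f$ if $f(z)-\delta k\notin f(x)+\operatorname{int}K(x)$ for all $x\in\Omega$;

(iii) strictly nondominated for $f$ if $f(z)\notin f(x)+K(x)$ for all $x\in\Omega\setminus\{z\}$.

\noindent For $\delta=0$ we omit the prefix $(\delta,k)$. The local notions restrict $x$ to a neighborhood of $z$.
\end{df}

Clearly (i) implies (ii), and (iii) implies (i) with $\delta=0$. An $(\varepsilon,\delta,k)$-nondominated solution $z$ in the sense of \cite{DGST} satisfies (i) on $\Omega\cap\oB(z,\varepsilon')$ for every $\varepsilon'<\varepsilon$.

The Gerstewitz functional of $K(x)$ is
\[
s_x(y):=\inf\{t\in\R\mid y\in tk-K(x)\}=\sup_{i\in I}\la a_i(x),y\ra .
\]
We regard the scalarization of \cite{DGST} as a function of two variables:
\begin{equation}\label{e-g}
g(z,x):=s_x\big(f(x)-f(z)\big)=s_x\big(f_0(x)-f_0(z)\big)+h(x)-h(z).
\end{equation}
Then $z$ is weakly $(\delta,k)$-nondominated if and only if $g(z,\cdot)\ge-\delta$ on $\Omega$, and $g(z,\cdot)>-\delta$ implies (i). It is strictly nondominated if and only if $g(z,x)>0$ for $x\ne z$. Replacing $f$ by $f+\psi k$, with $\psi:X\to\R$ continuous, adds $\psi(x)-\psi(z)$ to $g(z,x)$ and leaves $L$ and $M$ unchanged.

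\begin{lm}\label{l-evp}
For a Lipschitz problem, $g$ vanishes on the diagonal, is upper semicontinuous in its first and lower semicontinuous in its second variable, and
\begin{equation}\label{e-three}
g(z,x)\le g(z,w)+g(w,x)+LM\|z-w\|\|w-x\|\qquad(z,w,x\in\Omega).
\end{equation}
If $\delta,\rho>0$ and $\tx$ is weakly $(\delta,k)$-nondominated, then there is $x_1\in\Omega\cap\oB(\tx,\rho)$ with
\begin{equation}\label{e-evp}
g(x_1,x)\ge-(\delta/\rho+LM\rho)\|x-x_1\|\qquad(x\in\Omega).
\end{equation}
\end{lm}

\pf Each $s_x$ is continuous and sublinear, and $|s_x(y)-s_w(y)|\le L\|x-w\|\|y\|$. In view of (\ref{e-g}), this gives the semicontinuity properties and (\ref{e-three}). Ekeland's principle for $g(\tx,\cdot)$ yields $x_1\in\Omega\cap\oB(\tx,\rho)$ with $g(\tx,x)-g(\tx,x_1)\ge-(\delta/\rho)\|x-x_1\|$ on $\Omega$. Now use (\ref{e-three}) with $z=\tx$, $w=x_1$.\eop

Recall that $x^*\in X$ is a proximal subgradient of $\varphi:\Omega\to\R$ at $z$, written $x^*\in\partial_P\varphi(z)$, if for some $\sigma\ge0$ one has $\varphi(x)\ge\varphi(z)+\la x^*,x-z\ra-\sigma\|x-z\|^2$ for all $x\in\Omega$ near $z$. In this notation the constraint $\Omega$ is part of $\varphi$.

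\begin{rmk}
One special case reduces to the scalar theory. Suppose there is $e^*\in Y^*$ with $\|y\|\le\la e^*,y\ra$ on every $K(x)$. Then the sublinear functional $s_{\tx}+Lre^*$ is nonpositive on $-K(x)$ for all $x\in\Omega\cap\oB(\tx,r)$, so it scalarizes all these cones at once, with constants that deteriorate as $\|e^*\|$ grows. Pointed cones in a finite dimensional $Y$ are locally of this type. Half-spaces in dimension at least two and the positive cone of $\ell^\infty$ are not. No such assumption is made below.
\end{rmk}

\section{Smooth variational principles in finite dimensions}\label{s-fin}

\subsection{An existence theorem for nonconvex equilibrium problems}

The next result is the main tool of this section. Condition (b) is a product form of Mastroeni's Lipschitz-type condition \cite{Mas}, but we assume no convexity of the set or of the bifunctions. The proof uses Minty's correspondence between monotone and nonexpansive mappings \cite{Min}, \cite{AA}. Measuring a set of slopes is an idea familiar from the Alexandrov--Bakelman--Pucci method \cite{CC}. That method relies on the convex envelope of a single function, which is not available here.

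\begin{thm}\label{t-core}
Let $D\subseteq\R^N$ be closed, $0\in D$ and $0<\theta\le1/16$. For $p\in\oB(0,1)\subseteq\R^N$ let $G_p:D\times D\to\R$ vanish on the diagonal. Assume, for all $p,q\in\oB(0,1)$ and $z,w,x\in D$:

(a) \textsc{(Continuity Condition)} $G_p(\cdot,x)$ is upper and $G_p(z,\cdot)$ is lower semicontinuous;

(b) \textsc{(Three-Point Condition)} $G_p(z,x)\le G_p(z,w)+G_p(w,x)+\theta\|z-w\|\|w-x\|$;

(c) \textsc{(Two-Point Condition)} $G_p(z,x)+G_q(x,z)\le\theta\|z-x\|\big(\|z-x\|+\|p-q\|\big)$;

(d) \textsc{(Growth Condition)} $G_p(0,x)\ge\theta^{-1}\|x\|^2-\theta$.

\noindent Then for all $p\in\oB(0,1)$ outside a set of outer measure at most $864^N\theta\operatorname{vol}\oB(0,1)$ there is $\ox\in D$ such that
\begin{equation}\label{e-eq}
\|\ox\|\le4\theta\qquad\text{and}\qquad G_p(\ox,x)\ge\la p,x-\ox\ra\quad\text{for all }x\in D.
\end{equation}
In particular, such a pair $(p,\ox)$ exists if $\theta=10^{-3N}$.
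\end{thm}

\pf \emph{Step 1: best responses converge or jump.} Fix $p$. By (a), (b) and (d), each function $G_p(z,\cdot)$ is lower semicontinuous and grows at least quadratically. So we can set $z_0:=0$ and choose $z_{j+1}$ to minimize $G_p(z_j,\cdot)-\la p,\cdot\ra$ on $D$. Put $d_j:=\|z_{j+1}-z_j\|$. Minimality and (b) give
\begin{equation}\label{e-step}
G_p(z_{j+1},x)\ge\la p,x-z_{j+1}\ra-\theta d_j\|x-z_{j+1}\|\qquad(x\in D).
\end{equation}
By (d), $d_0^2/\theta-\theta-d_0\le0$, so $d_0\le2\theta$. If $d_{j+1}\le d_j/2$ for all $j$, then $(z_j)$ converges to a point $\ox\in D$ with $\|\ox\|\le4\theta$, and (\ref{e-eq}) follows from (\ref{e-step}) and (a).

Let $Z$ be the set of the remaining $p$. For $p\in Z$ take the first $j$ with $d_{j+1}>d_j/2$, and put
\[
x_p:=z_{j+1},\qquad x_p':=z_{j+2},\qquad r_p:=\|x_p'-x_p\|>0 .
\]
By (\ref{e-step}),
\begin{equation}\label{e-jump}
G_p(x,w)\ge\la p,w-x\ra-2\theta r_p\|w-x\|\qquad(x\in\{x_p,x_p'\},\ w\in D).
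\end{equation}
We have $\|x_p\|\le2d_0\le4\theta$. For $t:=\|x_p'\|$, conditions (c), (d) and inequality (\ref{e-step}) give
\[
t^2/\theta-\theta-t-\theta(t+4\theta)t\le G_p(0,x_p')+G_p(x_p',0)\le\theta t^2 .
\]
Thus $(1/\theta-2\theta)t^2\le\theta+(1+4\theta^2)t$, which forces $t\le4\theta$. In particular $r_p\le8\theta$.

\emph{Step 2: the jumps are almost monotone.} Let $p,q\in Z$, $x\in\{x_p,x_p'\}$ and $w\in\{x_q,x_q'\}$. Write $a:=x-w$, $b:=p-q$ and $\rho:=r_p+r_q$. Adding two inequalities (\ref{e-jump}) and using (c), we get
\begin{equation}\label{e-mon}
\la a,b\ra\ge-\theta\|a\|\big(\|a\|+\|b\|+2\rho\big)\ge-\theta\Big(\tfrac52\big(\|a\|^2+\|b\|^2\big)+\rho^2\Big).
\end{equation}
Hence $\|a+b\|^2\ge(1-5\theta)(\|a\|^2+\|b\|^2)-2\theta\rho^2$, and so
\begin{equation}\label{e-minty}
\|a\|^2+\|b\|^2\le2\|a+b\|^2+\rho^2/4 .
\end{equation}

\emph{Step 3: a covering.} Put $y_p:=x_p+p$ and $y_p':=x_p'+p$. By Vitali's covering lemma there is a countable set $Z_0\subseteq Z$ such that the balls $B(y_q,2r_q)$, $q\in Z_0$, are disjoint and every ball $B(y_p,2r_p)$, $p\in Z$, meets one of them with $r_p\le2r_q$. For such $p,q$ we have $\|y_p-y_q\|\le6r_q$ and $\rho\le3r_q$, so $\|p-q\|\le9r_q$ by (\ref{e-minty}). Writing $\omega_N$ for the volume of the unit ball of $\R^N$, with $\omega_0=1$, we obtain
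\begin{equation}\label{e-cover}
\operatorname{vol}^*(Z)\le9^N\omega_N\sum_{q\in Z_0}r_q^N .
\end{equation}

\emph{Step 4: a monotone extension.} Let $\Gamma$ consist of the pairs $(x_q,q)$ and $(x_q',q)$ with $q\in Z_0$, and of the outer pairs $(0,y)$ with $\|y\|\ge3$. We claim that the difference $(a,b)$ of any two elements of $\Gamma$ satisfies
\begin{equation}\label{e-hypo}
\la a,b\ra\ge-8\theta\|a+b\|^2 .
\end{equation}
For two outer pairs $a=0$, and for two pairs with the same $q$ we have $b=0$. For distinct $p,q\in Z_0$, disjointness gives $\|a+b\|\ge2\rho-\rho=\rho$, and (\ref{e-hypo}) follows from (\ref{e-mon}) and (\ref{e-minty}). If exactly one pair is outer, then $\|a\|\le4\theta$ and $\|a+b\|\ge1$, so $\la a,b\ra=\la a,a+b\ra-\|a\|^2\ge-5\theta\|a+b\|^2$. This proves the claim.

By (\ref{e-hypo}), $\|a-b\|\le(1+16\theta)\|a+b\|$. Therefore $J(x+p):=x-p$, for $(x,p)\in\Gamma$, is a well-defined $(1+16\theta)$-Lipschitz mapping. By Kirszbraun's theorem \cite[2.10.43]{Fed} it extends to $\R^N$ with the same constant. The mapping
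\[
V(y):=\tfrac12\big((1+16\theta)y+J(y)\big)
\]
is monotone and $2$-Lipschitz. Moreover $V(y)=8\theta y$ for $\|y\|\ge3$, and $V(y_q')-V(y_q)=(1+8\theta)(y_q'-y_q)$ for $q\in Z_0$.

\emph{Step 5: the divergence.} By monotonicity, the symmetric part of $DV$ is positive semidefinite almost everywhere. Hence $\operatorname{div}V\ge\la DVe,e\ra\ge0$ almost everywhere, for each unit vector $e$. Fix $q\in Z_0$ and put $e:=(y_q'-y_q)/r_q$. For $u\perp e$ with $\|u\|\le r_q/8$,
\[
\la V(y_q'+u)-V(y_q+u),e\ra\ge r_q-4\|u\|\ge r_q/2 .
\]
The segments $[y_q+u,y_q'+u]$ fill a cylinder inside $B(y_q,2r_q)\subseteq B(0,3)$. By Fubini's theorem, the integral of $\operatorname{div}V$ over this cylinder is at least $(r_q/2)\,\omega_{N-1}(r_q/8)^{N-1}$. The cylinders are disjoint, so the divergence theorem yields
\[
4\cdot8^{-N}\omega_{N-1}\sum_{q\in Z_0}r_q^N\le\int_{B(0,3)}\operatorname{div}V=8\theta N3^N\omega_N .
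\]
Since $\omega_N\le2\omega_{N-1}$ and $4N\le4^N$, it follows that $\sum_q r_q^N\le96^N\theta$. Inequality (\ref{e-cover}) completes the proof.\eop

\subsection{Variational principles and necessary conditions}

We now come to the Borwein--Preiss principle. When $K(x)$ is not a half-space, $g$ does not satisfy the (\textsc{Two-Point Condition}), since $g(z,x)+g(x,z)$ can be of the order of $\|z-x\|$. We restore this condition by adding one auxiliary variable for each inequality. The price is that the bifunction depends on $p$, which Theorem \ref{t-core} allows.

\begin{thm}\label{t-BP}
Consider a Lipschitz problem with $X=\R^n$ and $I=\{1,\dots,m\}$, and let $\tx$ be weakly $(\delta,k)$-nondominated, $\delta>0$. Let $r>0$ and
\[
\Lambda\ge\max\{64\,\delta/r^2,\ C(n,m)LM\},\qquad C(n,m):=150\sqrt m\,10^{6(n+m)}.
\]
Then there exist $\ox\in\Omega$ and $c\in\R^n$ such that:

(i) $g(\tx,\ox)\le\Lambda r^2$;

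(ii) $\|\ox-\tx\|\le r$ and $\|c-\ox\|\le r$;

(iii) $\ox$ is strictly nondominated for $f+\Lambda\|\cdot-c\|^2k$;

(iv) $2\Lambda(c-\ox)\in\partial_P\la y^*,f\ra(\ox)$ for some $y^*\in\operatorname{conv}\{a_1(\ox),\dots,a_m(\ox)\}$.
\end{thm}

\pf Put $N:=n+m$, $\theta:=10^{-3N}$ and $\mu:=\sqrt m\,LM$. Translations and dilations of $X$, and multiplication of $f$ by a positive number, transform the statement into an equivalent one and preserve $\delta/(\Lambda r^2)$ and $\mu/\Lambda$. So we may assume that
\[
\tx=0,\qquad r=4\theta,\qquad\Lambda=3/\theta,\qquad\text{whence}\qquad\delta\le3\theta/4,\qquad\mu\le\theta/50 .
\]
We may also assume $f_0(0)=0$ and $h(0)=0$.

Define $T(x):Y\to\R^m$ by $T(x)y:=(\la a_i(x),y\ra)_i$, and put $s(v):=\max_iv_i$ and $F(x):=T(x)f_0(x)$. Let $\hat f_0$ be the composition of $f_0$ with the radial retraction of $Y$ onto $\oB(0,4\theta M)$. It is $2M$-Lipschitz and equals $f_0$ on $\Omega\cap\oB(0,4\theta)$. The mapping $E(z,x):=(T(x)-T(z))\hat f_0(z)$ satisfies $E(0,\cdot)=0$ and
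\begin{equation}\label{e-E}
\|E(z,x)\|\le4\theta\mu\|z-x\|,\qquad\|E(z,x)-E(z,w)-E(w,x)\|\le2\mu\|z-w\|\|w-x\| ,
\end{equation}
because the last difference equals $(T(x)-T(w))(\hat f_0(z)-\hat f_0(w))$.

Let $\Pi$ be the projection of $\R^m$ onto $\oB(0,4\theta)$. For $p=(p',p'')\in\R^n\times\R^m$ with $\|p\|\le1$ put $b_p(v):=4\Pi(v)/\theta-p''$, so that $\|b_p(v)\|\le17$. On $D:=\Omega\times\R^m$ define
\begin{align*}
\Phi(x,v)&:=s(F(x)-v)+h(x)+\tfrac2\theta\big(\|x\|^2+\|v\|^2\big),\\
G_p\big((z,v),(x,v')\big)&:=\Phi(x,v')-\Phi(z,v)-\la b_p(v),E(z,x)\ra .
\end{align*}

We check the assumptions of Theorem \ref{t-core}. Condition (a) is clear. For $\xi=(z,v)$, $\xi'=(w,v')$ and $\xi''=(x,v'')$, the quantity $G_p(\xi,\xi'')-G_p(\xi,\xi')-G_p(\xi',\xi'')$ equals
\[
-\la b_p(v),E(z,x)-E(z,w)-E(w,x)\ra-\la b_p(v)-b_p(v'),E(w,x)\ra .
\]
By (\ref{e-E}) its absolute value is at most $(34+16)\mu\|\xi-\xi'\|\|\xi'-\xi''\|$. This gives (b) and, for $\xi''=\xi$, the case $p=q$ of (c). The general case follows from $|G_p(\xi',\xi)-G_q(\xi',\xi)|\le4\theta\mu\|p-q\|\|\xi-\xi'\|$. Finally, $s(F(x))+h(x)=g(0,x)\ge-\delta$, so for $\xi=(x,v)$,
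\[
G_p(0,\xi)=\Phi(\xi)\ge-\delta-\|\xi\|+2\|\xi\|^2/\theta\ge\|\xi\|^2/\theta-\theta .
\]

Theorem \ref{t-core} provides $p$ and $(\ox,\ov)\in D$ with $\|(\ox,\ov)\|\le4\theta$ that satisfy (\ref{e-eq}). At this point both truncations are inactive: $\hat f_0(\ox)=f_0(\ox)$ and $b:=b_p(\ov)=4\ov/\theta-p''$. Put $\zeta:=4\ox/\theta-p'$, so $\|\zeta\|\le17$. After expanding the squares, (\ref{e-eq}) says that for all $(x,v)\in D$,
\begin{align}
0\le{}&s(F(x)-v)-s(F(\ox)-\ov)+h(x)-h(\ox)+\la\zeta,x-\ox\ra\nonumber\\
&+\la b,v-\ov-E(\ox,x)\ra+\tfrac2\theta\big(\|x-\ox\|^2+\|v-\ov\|^2\big).\label{e-master}
\end{align}
Note also that
\begin{equation}\label{e-id}
F(x)-F(\ox)-E(\ox,x)=T(x)\big(f_0(x)-f_0(\ox)\big).
\end{equation}

Take $v=\ov+E(\ox,x)$ in (\ref{e-master}). The sublinearity of $s$, together with (\ref{e-id}) and (\ref{e-E}), gives
\[
g(\ox,x)+\la\zeta,x-\ox\ra+\tfrac3\theta\|x-\ox\|^2>0\qquad(x\in\Omega\setminus\{\ox\}).
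\]
This is (iii) for $c:=\ox-\theta\zeta/6$, and (ii) holds since $17\theta/6\le r$.

Testing (\ref{e-eq}) at the origin of $D$ gives $\Phi(\ox,\ov)\le4\theta+17\|E(\ox,0)\|\le5\theta$. Hence $g(0,\ox)\le\Phi(\ox,\ov)+\|\ov\|\le9\theta\le\Lambda r^2$, which is (i).

For $x=\ox$, inequality (\ref{e-master}) shows that $b$ is a subgradient of the convex function $s$ at $F(\ox)-\ov$. So $b_i\ge0$ and $\sum_ib_i=1$. Put $y^*:=\sum_ib_ia_i(\ox)$ and take $v=\ov+F(x)-F(\ox)$ in (\ref{e-master}). As $F$ is locally Lipschitz and $T,f_0$ are Lipschitz, (\ref{e-id}) yields
\[
\la y^*,f(x)-f(\ox)\ra+\la\zeta,x-\ox\ra\ge-O(\|x-\ox\|^2)\qquad(x\to\ox,\ x\in\Omega).
\]
Since $-\zeta=2\Lambda(c-\ox)$, this is (iv).\eop

\begin{rmk}
The opening $\Lambda$ cannot tend to zero with $\delta$. Take $\Omega=\R$, $Y=\mathbb C\times\R$, $k=(0,1)$, $f(x)=(\tau e^{ix/\tau},0)$ and the single weight $a(x)=(-\tau e^{ix/\tau},1)$, where $\tau>0$. Then $L=M=1$ and $g(z,x)=-\tau^2(1-\cos((x-z)/\tau))$. Every point is weakly $(2\tau^2,k)$-nondominated, while (iii) requires $\Lambda\ge1/2$.
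\end{rmk}

We pass to arbitrary index sets. The bound on the gradient in the next theorem does not depend on the dimension.

\begin{thm}\label{t-analytic}
Consider a Lipschitz problem with $X=\R^n$, let $\delta,r>0$, and let $\tx$ be weakly $(\delta,k)$-nondominated. Then there exist $\ox\in\Omega\cap\oB(\tx,r)$ and a convex real-analytic function $\psi:\R^n\to\R$ such that:

(i) $\sup\|\nabla\psi\|\le C(\delta/r+LMr)$;

(ii) $\ox$ is strictly nondominated for $f+\psi k$;

(iii) $-\nabla\psi(\ox)\in\partial_P\la y^*,f\ra(\ox)$ for some $y^*\in K(\ox)^+$ with $\la y^*,k\ra=1$.
\end{thm}

\pf Put $\lambda:=2\delta/r+LMr$. Lemma \ref{l-evp} gives $x_1\in\Omega\cap\oB(\tx,r/2)$ with $g(x_1,x)\ge-\lambda\|x-x_1\|$ on $\Omega$. The functions $\varphi_i(x):=\la a_i(x),f_0(x)-f_0(x_1)\ra$ have a common Lipschitz constant $R>0$ on $\Omega\cap\oB(x_1,r)$.

For $0<\rho\le r/2$, the set $\Omega_\rho:=\Omega\cap\oB(x_1,2\rho)$ contains a $\lambda\rho/(3R)$-net with at most $m$ points, where $m$ does not depend on $\rho$. At each point of the net choose an index that attains $\sup_i\varphi_i$ up to $\lambda\rho/3$. Let $g_\rho\le g$ be the function (\ref{e-g}) of the polyhedral vds defined by the chosen indices. Then
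\begin{equation}\label{e-net}
g_\rho(x_1,x)\ge g(x_1,x)-\lambda\rho\ge-3\lambda\rho\qquad(x\in\Omega_\rho).
\end{equation}
Fix $\rho$ so small that $\Lambda:=192\lambda/\rho\ge C(n,m)LM$. Apply Theorem \ref{t-BP} to the polyhedral problem on $\Omega_\rho$, at $x_1$, with accuracy $3\lambda\rho$ and radius $\rho$. We obtain $\ox\in\Omega\cap\oB(x_1,\rho)$ and $\zeta=2\Lambda(\ox-c)$ with $\|\zeta\|\le384\lambda$. By (\ref{e-net}) and Theorem \ref{t-BP} (i), $g(x_1,\ox)\le193\lambda\rho$.

Let $x\in\Omega\setminus\{\ox\}$ and $t:=\|x-\ox\|$. If $x\in\Omega_\rho$, then $t\le3\rho$ and
\[
g(\ox,x)+\la\zeta,x-\ox\ra\ge-192\lambda t^2/\rho .
\]
If $x\notin\Omega_\rho$, then $t>\rho$, and (\ref{e-three}) gives $g(\ox,x)\ge g(x_1,x)-g(x_1,\ox)-LM\rho t\ge-196\lambda t$, so that
\[
g(\ox,x)+\la\zeta,x-\ox\ra\ge-580\lambda t .
\]
Since $\sqrt{\rho^2+t^2}-\rho\ge t^2/(2\rho+t)$, the function
\[
\psi(x):=\la\zeta,x\ra+2000\,\lambda\sqrt{\rho^2+\|x-\ox\|^2}
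\]
satisfies (i) and (ii). Assertion (iii) follows from Theorem \ref{t-BP} (iv), because $\Omega_\rho$ is a neighborhood of $\ox$ in $\Omega$.\eop

\begin{rmk}\label{r-density}
One consequence can be stated without cones. If $a:\R^n\to Y^*$ and $f:\R^n\to Y$ are Lipschitz, then the points $z$ at which $\la a(z),f(\cdot)\ra$ has a proximal subgradient are dense in $\R^n$. Indeed, apply Theorem \ref{t-BP} in $Y\times\R$, with objective $(f,0)$, weight $(a,1)$, $\Omega=\oB(\tx,2r)$ and $\delta$ large. For constant $a$ this is the proximal density theorem of \cite{CLSW}.
\end{rmk}

\section{Smooth variational principles in infinite dimensions}\label{s-inf}

\subsection{A principle with a logarithmic loss}

In any Hilbert space one can iterate Lemma \ref{l-evp} and add up the perturbations, following the scheme of \cite{BP}. Each scale then adds a fixed amount to the second derivative.

\begin{thm}\label{t-log}
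Consider a Lipschitz problem on a Hilbert space $X$, let $\delta,r>0$, put $\ell:=LM+\delta/r^2$, and let $\tx$ be weakly $(\delta,k)$-nondominated. Then there exist $\ox\in\Omega\cap\oB(\tx,r)$ and a convex $C^1$ function $\psi:X\to\R$ such that:

(i) $\sup\|\nabla\psi\|\le6\ell r$;

(ii) $\ox$ is strictly nondominated for $f+\psi k$;

(iii) $\|\nabla\psi(x)-\nabla\psi(z)\|\le C\ell\,t\log(2+r/t)$ whenever $t=\|x-z\|>0$.
\end{thm}

\pf Put $\rho_j:=2^{-j-1}r$ and $x_0:=\tx$. We construct $x_j$ and $\psi_j$ so that $x_j$ is weakly $(4\ell\rho_j^2,k)$-nondominated for $f+\sum_{i<j}\psi_ik$. This holds for $j=0$. Given $x_j$, Lemma \ref{l-evp} provides $x_{j+1}\in\Omega\cap\oB(x_j,\rho_j)$ which satisfies (\ref{e-evp}) for the perturbed problem, with slope at most $5\ell\rho_j$. Put
\[
\psi_j(x):=\ell\rho_j\sqrt{\rho_j^2+25\|x-x_{j+1}\|^2}.
\]
Then $\psi_j(x)-\psi_j(x_{j+1})\ge5\ell\rho_j\|x-x_{j+1}\|-4\ell\rho_{j+1}^2$, which completes the induction.

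The sequence $(x_j)$ converges to some $\ox\in\Omega\cap\oB(\tx,r)$, and $\sum_j\psi_j$ converges uniformly on bounded sets. By the upper semicontinuity of $g(\cdot,x)$, the point $\ox$ is weakly nondominated for $f+\sum_j\psi_jk$. So (ii) holds for $\psi:=\sum_j\psi_j+\ell r\sqrt{r^2+\|\cdot-\ox\|^2}$. Each $\nabla\psi_j$ is bounded by $5\ell\rho_j$ and is $25\ell$-Lipschitz. This gives (i), and bounds the left-hand side of (iii) by $\ell t+\sum_j\min\{10\ell\rho_j,25\ell t\}\le C\ell t\log(2+r/t)$.\eop

\subsection{The logarithm cannot be removed}

Let $c_{00}\subseteq\ell^2$ be the space of finitely supported real sequences, with unit vectors $e_i$. For $x\in c_{00}$ put
\[
R_i(x):=\Big(\sum_{j\ge i}x_j^2\Big)^{1/2}.
\]
In the formulas below, terms with $x_i=0$ are understood to vanish. The example is modelled on the vector field $(x_i\log R_i(x))_i$, which is reminiscent of the Kalton--Peck map \cite{KP}. Its derivative is the sum of a uniformly bounded operator and a diagonal operator whose entries $\log R_i(x)$ tend to $-\infty$.

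As $x_i^2=R_i^2-R_{i+1}^2$, every nonincreasing $\varphi:(0,\infty)\to[0,\infty)$ satisfies
\begin{equation}\label{e-sum}
\sum_ix_i^2\,\varphi\big(R_i(x)^2\big)\le\int_0^\infty\varphi(\sigma)\,d\sigma .
\end{equation}

\begin{lm}\label{l-hardy}
Let $H$ be a Hilbert space and let $\alpha:\R\to H$ be a $C^1$ curve such that $\alpha$ and $\alpha'$ are bounded. For $x\in c_{00}$ and $0<\tau\le1$ put
\[
U_\alpha(x):=\big(x_i\,\alpha(\log R_i(x))\big)_i\in\ell^2(H),\qquad h_\tau(x):=\sum_ix_i^2\min\{0,\log(R_i(x)/\tau)\}.
\]
Then $U_\alpha$ is Lipschitz with constant $\sup\|\alpha\|+2\sup\|\alpha'\|$. The function $h_\tau(x)$ is $4$-Lipschitz in $x$ and $1$-Lipschitz in $\tau$, and $-\tau^2/2\le h_\tau\le0$.
\end{lm}

\pf Both mappings are continuous on $\R^N\subseteq c_{00}$ and locally Lipschitz on $\{x_N\ne0\}$, so it suffices to bound their derivatives there. The derivative of $\log R_i$ in a direction $d\in\R^N$ is $m_i:=R_i^{-2}\sum_{j\ge i}x_jd_j$. With $m_{N+1}:=0$ we have $x_id_i=R_i^2m_i-R_{i+1}^2m_{i+1}$, and therefore
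\[
x_i^2m_i^2-2x_id_im_i=R_{i+1}^2m_{i+1}^2-R_i^2m_i^2-R_{i+1}^2(m_i-m_{i+1})^2 .
\]
The sum of the right-hand sides is nonpositive. The Cauchy--Schwarz inequality now gives $\sum_ix_i^2m_i^2\le4\|d\|^2$, which is the classical weighted Hardy inequality \cite[Chapter IX]{HLP}. The derivative of $U_\alpha$ is $(d_i\alpha(\log R_i)+x_im_i\alpha'(\log R_i))_i$, so the first assertion follows.

By (\ref{e-sum}), $h_\tau\ge-\tau^2/2$, and for sums over the indices with $R_i\le\tau$ we have $\sum x_i^2\le\tau^2$ and $\sum x_i^2\log^2(R_i/\tau)\le\tau^2/2$. The derivative of $h_\tau$ in direction $d$ is thus bounded in absolute value by
\[
\sum_{R_i\le\tau}\big(2|x_id_i\log(R_i/\tau)|+x_i^2|m_i|\big)\le(\sqrt2+2)\tau\|d\| ,
\]
and its derivative in $\tau$ by $\tau^{-1}\sum_{R_i\le\tau}x_i^2\le1$.\eop

We now choose the curves. Let $H:=L^2(\R)$ and $\gamma(t)(\sigma):=\pi^{-1/4}e^{-(\sigma-t)^2/2}$, so that $\la\gamma(t),\gamma(t')\ra=e^{-(t-t')^2/4}$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\alpha:=\chi\gamma$ and $\beta:=-2\chi\gamma'$ we have
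\begin{equation}\label{e-kappa}
\la\beta(t),\alpha(t')\ra=\chi(t)\chi(t')\,\kappa(t-t'),\qquad\kappa(b):=be^{-b^2/4}.
\end{equation}
Put $u:=U_\alpha$ and $w:=U_\beta$. These mappings are Lipschitz, they are bounded by (\ref{e-sum}), and $\la w(x),u(x)\ra=0$ by (\ref{e-kappa}). Extend $u$, $w$ and $h_\tau$ to $\ell^2$ by continuity.

Let $S$ denote multiplication by $\min\{1,e^{2\sigma}\}$ on $H$, and also on each component of $\ell^2(H)$. It is injective and self-adjoint, with $\|S\|\le1$; its only purpose is to make the cones pointed. The function
\[
g_\tau(z,x):=h_\tau(x)-h_\tau(z)+\la w(x),u(x)-u(z)\ra+\|S(u(x)-u(z))\|
\]
is bounded and Lipschitz on $\ell^2\times\ell^2$, with absolute constants.

\begin{lm}\label{l-key}
If $z\in c_{00}$ is supported in $\{1,\dots,N-1\}$ and $0<t\le\tau\le1$, then
\[
g_\tau(z,z\pm te_N)\le-t^2\log(\tau/t)+Ct^2 .
\]
\end{lm}

\pf Let $x=z\pm te_N$. For $z_i\neq0$ we have $R_i(x)^2=R_i(z)^2+t^2$; put
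\[
b_i:=\log R_i(x)-\log R_i(z)=\tfrac12\log\big(1+t^2/R_i(z)^2\big).
\]
We estimate $h_\tau(x)-h_\tau(z)-\la w(x),u(z)\ra$ index by index. The index $N$ contributes $-t^2\log(\tau/t)$. An index with $R_i(z)\ge\tau$ contributes nothing to $h_\tau$ and, by (\ref{e-kappa}), a nonpositive amount in total. If $R_i(z)<\tau$, then $R_i(x)\le\sqrt2$, both factors $\chi$ in (\ref{e-kappa}) equal $1$, and the contribution is at most $z_i^2(b_i-\kappa(b_i))\le z_i^2b_i^3/4$. By (\ref{e-sum}),
\[
\sum_iz_i^2b_i^3\le\frac18\int_0^\infty\log^3(1+t^2/\sigma)\,d\sigma=Ct^2 .
\]

It remains to bound the term containing $S$. Translating the Gaussian shows that $\|S\alpha(b)\|+\|S\alpha'(b)\|\le Ce^{2b}$ for $b\in\R$. So the $N$-th component of $S(u(x)-u(z))$ has norm at most $Ct^3$. For $i<N$, the $i$-th component has norm at most $C|z_i|(R_i(x)^2-R_i(z)^2)=C|z_i|t^2$, and it vanishes if $\log R_i(z)\ge2$. Using (\ref{e-sum}) once more, we get $\|S(u(x)-u(z))\|\le Ct^2$.\eop

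\begin{thm}\label{t-counter}
Let $X$ be an infinite dimensional Hilbert space. There is a Lipschitz problem on $\Omega=X$, with $Y$ a Hilbert space, $f$ bounded and Lipschitz, all cones $K(x)$ pointed and $k\in\operatorname{int}\bigcap_xK(x)$, such that:

(i) for every $\delta>0$ there is a $(\delta,k)$-nondominated solution;

(ii) if $\psi:X\to\R$ is any function and $\ox$ is locally weakly nondominated for $f+\psi k$, then
\[
\sup_{\|d\|=t}\big(\psi(\ox+d)+\psi(\ox-d)-2\psi(\ox)\big)\ge t^2\log(1/t)\qquad\text{for all small }t>0;
\]

(iii) $\partial_P\la y^*,f\ra(\ox)=\emptyset$ for every $\ox\in X$ and every $y^*\in K(\ox)^+$ with $\la y^*,k\ra=1$.

\noindent Assertions (i)--(iii) also hold for a problem whose cones are half-spaces.
\end{thm}

\pf Write $X=\R\oplus\ell^2\oplus X'$, with points $\xi=(\sigma,x,x')$, and put $\tau(\sigma):=1/(1+\sigma^2)$. Let $Y:=\ell^2(H)\times\R$, $k:=(0,1)$ and
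\begin{align*}
f(\xi)&:=\big(u(x),\ h_{\tau(\sigma)}(x)+\tau(\sigma)^2/2\big),\\
K(\xi)&:=\{(y,q)\in Y\mid q+\la w(x),y\ra\ge\|Sy\|\}.
\end{align*}
By Lemma \ref{l-hardy}, $f$ is bounded and Lipschitz, and its last component is nonnegative. The cones are defined by the weights $(w(x)+Se,1)$ with $e\in\ell^2(H)$, $\|e\|\le1$, which are uniformly bounded and uniformly Lipschitz. In particular, they contain a fixed ball around $k$. They are pointed since $S$ is injective, and
\[
s_\xi(y,q)=q+\la w(x),y\ra+\|Sy\| .
\]
From $u(0)=0$ and $\la w(x),u(x)\ra=0$ we get $g((\sigma,0,0),\cdot)\ge-\tau(\sigma)^2/2$. Letting $\sigma\to\infty$ proves (i).

Now let $\ox=(\sigma,z,z')$ be arbitrary, $\tau:=\tau(\sigma)$ and $0<t\le\tau$. Then $g(\ox,\ox\pm te_N)=g_\tau(z,z\pm te_N)$. Replacing $z$ by its first $N-1$ coordinates changes this value by $o(1)$ as $N\to\infty$, because $g_\tau$ is Lipschitz. Hence Lemma \ref{l-key} yields
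\begin{equation}\label{e-bad}
\limsup_{N\to\infty}\big(g(\ox,\ox+te_N)+g(\ox,\ox-te_N)\big)\le-2t^2\log(\tau/t)+Ct^2 .
\end{equation}
Under the assumption of (ii), $g(\ox,\ox\pm te_N)+\psi(\ox\pm te_N)-\psi(\ox)\ge0$ for small $t$ and all $N$. Adding these two inequalities and using (\ref{e-bad}) proves (ii).

If $y^*$ is as in (iii), then $\la y^*,y\ra\le s_{\ox}(y)$, since $s_{\ox}(y)k-y\in K(\ox)$. Thus
\[
\la y^*,f(\xi)-f(\ox)\ra\le g(\ox,\xi)+LM\|\xi-\ox\|^2,
\]
and (\ref{e-bad}) excludes a proximal subgradient. For half-spaces, replace $S$ by $0$ throughout.\eop

If $\nabla\psi$ has modulus of continuity $o(t\log(1/t))$, then the second differences of $\psi$ are $o(t^2\log(1/t))$. So assertion (ii) shows that the order of the modulus in Theorem \ref{t-log} cannot be improved, even if one gives up the smallness of $\psi$ and all control on the position of $\ox$. Assertion (iii) shows that the dense set in Remark \ref{r-density} can be empty in $\ell^2$. Together with Theorem \ref{t-analytic}, this proves the characterization announced in the title.

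\begin{thm}\label{t-main}
For a real Hilbert space $X$ the following are equivalent:

(i) $\dim X<\infty$;

(ii) for every Lipschitz problem on $X$, all $\delta,r>0$ and every $(\delta,k)$-nondominated solution $\tx$, there is a $C^\infty$ function $\psi$ with $\sup\|\nabla\psi\|\le C(\delta/r+LMr)$ such that $f+\psi k$ has a strictly nondominated solution in $\oB(\tx,r)$;

(iii) for every Lipschitz problem on $X$ with pointed cones which has $(\delta,k)$-nondominated solutions for all $\delta>0$, there is a function $\psi$ with locally Lipschitz gradient such that $f+\psi k$ has a locally weakly nondominated solution.
\end{thm}

Finally, we wrap the example around a cycle. This shows that the dependence on the dimension in Theorem \ref{t-BP} is unavoidable.

\begin{pr}\label{p-lower}
There is an absolute constant $c_0>0$ such that, for large $n$, any number that can replace $C(n,1)$ in Theorem \ref{t-BP} is at least $c_0\log n$.
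\end{pr}

\pf It suffices to treat $n=2J$, $J\geq2$. Index the coordinates by $\mathbb Z/n\mathbb Z$, put $t:=J^{-1/2}$, and let $\Omega$ be the finite set of all points
\[
z=t\sum_{j=0}^{J-1}(1-j/J)\,\sigma_je_{N-j},\qquad N\in\mathbb Z/n\mathbb Z,\quad\sigma_j\in\{-1,1\}.
\]
Define $u(z),w(z)\in H^n$ and $h_1(z)$ by the previous formulas, ordering the support as $N-J+1,\dots,N$. Consider the problem in $Y=H^n\times\R$ with $k=(0,1)$, $f=(u,h_1)$ and the single weight $(w,1)$.

If the supports of $z,z'\in\Omega$ meet, we can cut the cycle at an index outside both and apply Lemma \ref{l-hardy}. If they are disjoint, then $\|z\|+\|z'\|\le\sqrt2\|z-z'\|$, and we can compare both points with $0$. So $f$ and $w$ are Lipschitz with absolute constants. Also $g\ge-\delta$ on $\Omega\times\Omega$ for an absolute constant $\delta>0$.

For $z$ as above put $d:=(t/J)\sum_{j=0}^{J-1}\sigma_je_{N-j}$, so $\|d\|=t^2$. The points $z^\pm:=z-d\pm te_{N+1}$ belong to $\Omega$. By Lemma \ref{l-key} and the Lipschitz property of $g_1$,
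\[
g(z,z^\pm)\le-t^2\log(1/t)+Ct^2 .
\]
Suppose that $z$ is weakly nondominated for $f+\Lambda\|\cdot-c\|^2k$, with $\Lambda>0$ and $\|c-z\|\le1$. Adding the inequalities for $z^+$ and $z^-$ gives
\[
0\le-t^2\log J+Ct^2+\Lambda\big(\|z^+-z\|^2+\|z^--z\|^2+4\|d\|\big)\le t^2(-\log J+C+8\Lambda).
\]
Thus $\Lambda\ge(\log J-C)/8$. Since $\delta,L,M$ are absolute constants, the case $r=1$ of Theorem \ref{t-BP} gives the assertion.\eop

\section{Conclusions}\label{s-concl}

For Lipschitz problems on Hilbert spaces, we have determined the best smoothness of a perturbation that produces an exact nondominated solution. In finite dimensions the perturbation can be real-analytic, and quadratic for polyhedral cones, and it comes with a proximal multiplier rule. In infinite dimensions its gradient can be log-Lipschitz and in general no better, and proximal multipliers may exist nowhere.

Three questions are not settled here. The best constant $C(n,1)$ lies between a logarithm and an exponential of $n$. We do not know whether the constant in Theorem \ref{t-BP} can be chosen independently of the number $m$ of inequalities. Lastly, Theorem \ref{t-counter} uses an infinite dimensional image space, and we do not know whether $C^{1,1}$ perturbations always suffice when $\dim X=\infty$ and $\dim Y<\infty$.

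\end{document}
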